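\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short and Tight Analysis of Sampling-Greedy for\\
Non-monotone Sequential Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential submodular maximization asks for a list of at most $k$ items that
maximizes a weighted sum of $k$ non-negative submodular functions, the $j$-th of
which sees only the top $j$ items. The main theorem of Tang and Yuan states that,
without any monotonicity assumption, the greedy algorithm run on a random sample
of rate $p$ has approximation ratio $p(1-p)/(1+2p)$. We give a short,
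self-contained proof, based on one telescoping sum along a chain of subsets of the
sample. The proof avoids two steps of the original argument that can fail for
non-monotone functions. It also gives the larger ratio $p(1-p)/(1+p)$, which we
show is exact for this algorithm. With the best $p$, the guarantee rises from
about $0.134$ to $3-2\sqrt2>0.171$.
\end{abstract}

\section{Introduction}
Submodular functions are a standard model for the value of a collection of items.
When the items are shown as a list, their order matters too, because different
users stop reading at different places. If a fraction $\lambda_j$ of the users
read the top $j$ items $\pi_{[j]}$ of a list $\pi$ and value them by a submodular
function $f_j$, then the list is worth $\sum_j\lambda_jf_j(\pi_{[j]})$. Maximizing
this sum is known as \emph{sequential submodular maximization}
\citep{asadpour,zhang}.

Utilities that penalize redundancy can decrease when an item is added.
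\citet{tang} introduced the version of the problem that allows this. Their
algorithm, \textsf{Sampling-Greedy}, keeps each item with probability $p$ and ranks
the kept items greedily. Their main theorem (Theorem~1 there) gives it the ratio
$p(1-p)/(1+2p)$. Their proof, the only one we know of, merges the output with the
whole optimal list. It divides the optimal items into three classes, according to
what the algorithm did with them and when, and it charges two of the classes to
the output by separate arguments.

We merge the output with only the \emph{sampled} optimal items, and we switch to
the entire sample once the algorithm has stopped. Every item in this comparison
was available to the greedy rule. There are thus no rejected items to charge, and
one inequality covers all positions.

Our results are the following.

1. We prove the main theorem of \citet{tang} for the same algorithm, under the
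same hypotheses and for every $p$, with the larger ratio $p(1-p)/(1+p)$. The proof
is in Section~\ref{sec:analysis} and relies on no outside result.

2. We deduce their guarantees for lists of fixed length, with better constants
(Section~\ref{sec:fixed}).

3. We show in the appendix that the ratio $p(1-p)/(1+p)$ is exact. We also give
three-item instances on which two steps of the original proof fail. The main proof
does not depend on the appendix.

\paragraph{Additional related work.}
Greedy selection from a random sample, and its analysis by deferred coin tosses,
are due to \citet{feldman}; see also \citet{harshaw}. \citet{amanatidis} obtained
the constant $3-2\sqrt2$ by this method for a knapsack constraint, and
\citet{udwani} gives a simplified proof of the ratio $p(1-p)/(1+p)$ for online
submodular welfare. Those results do not concern objectives defined on prefixes.
Our position-by-position comparison follows the proof in \citet{asadpour} that
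greedy ranking is a $1/2$-approximation for monotone functions.
Lemma~\ref{lem:sampling} combines sampling inequalities of \citet{feige} and
\citet{buchbinder}, and we include its standard proof. Applying the two
inequalities in turn, conditionally on the sampled part of the optimum, is a device
used by \citet[Appendix~B.1]{chekuri} for a set problem with $p=1/2$. What we add
is the chain~\eqref{eq:chain} and the bound on its value in Lemma~\ref{lem:upper}.

\section{Preliminaries and Problem Statement}
\textbf{Notations.} Let $V$ be a set of $n$ items. Write $[m]=\{1,\dots,m\}$, with
$[0]=\emptyset$, and $f(i\mid S)=f(S\cup\{i\})-f(S)$. A set function $f$ is
submodular if $f(i\mid S)\ge f(i\mid T)$ whenever $S\subseteq T$ and $i\notin T$.
A sequence $\pi=(\pi_1,\pi_2,\dots)$ consists of distinct items and has no gaps.
The set of its first $\min\{j,|\pi|\}$ items is $\pi_{[j]}$, and $\pi$ also stands
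for the set of all its items.

An instance of Non-monotone Sequential Submodular Maximization (NSM) consists of
submodular functions $f_1,\dots,f_k:2^V\to\mathbb{R}_{\ge0}$ and weights
$\lambda_1,\dots,\lambda_k\ge0$. We assume neither monotonicity nor
$f_j(\emptyset)=0$. The objective and its tails are
\[
F(\pi)=\sum_{j=1}^k\lambda_jf_j(\pi_{[j]}),
\qquad
G_t(S)=\sum_{j=t}^k\lambda_jf_j(S)\quad(t\in[k]).
\]
Each $G_t$ is submodular, and appending $i$ to a sequence $\pi$ of length $t-1$
changes $F$ by $G_t(i\mid\pi)$. For any sets $A_0=\emptyset,A_1,\dots,A_k$,
telescoping each $f_j(A_j)$ and exchanging the two sums gives
\begin{equation}\label{eq:telescope}
\sum_{j=1}^k\lambda_jf_j(A_j)
=F(\emptyset)+\sum_{t=1}^k\bigl(G_t(A_t)-G_t(A_{t-1})\bigr).
\end{equation}

\section{NSM with Flexible Length}
The main theorem concerns the following problem, of which we fix an optimal
solution $\pi^*$.
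\begin{center}
\fbox{\ \textbf{P.1}\quad $\max_\pi F(\pi)$ subject to $|\pi|\le k$.\ }
\end{center}

\subsection{Algorithm design}
Let $R$ contain each item independently with probability $p\in[0,1]$.
\textsf{Sampling-Greedy} repeatedly appends the unused item of $R$ that increases
$F$ the most. It stops when the list has $k$ items or no such item increases $F$.
As in \citet{tang}, we state it so that the membership of an item in $R$ is tested
only when that item is the best candidate (Algorithm~\ref{alg}). Ties may be broken
by any rule that does not look at untested memberships, such as a fixed order
on~$V$.

\begin{algorithm}[ht]
\caption{\textsf{Sampling-Greedy} (Tang and Yuan)}\label{alg}
\begin{algorithmic}[1]
\STATE $E\leftarrow V$, $\pi\leftarrow\emptyset$, $t\leftarrow1$
\WHILE{$t\le k$ and some $i\in E$ has $G_t(i\mid\pi)>0$}
\STATE remove from $E$ an item $z$ that maximizes $G_t(z\mid\pi)$ over $E$
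\IF{$z\in R$}
\STATE append $z$ to $\pi$ and set $t\leftarrow t+1$
\ENDIF
\ENDWHILE
\RETURN $\pi$
\end{algorithmic}
\end{algorithm}

\subsection{Performance analysis}\label{sec:analysis}
Let $\pi$ be the output and let $\ell=|\pi|$. Define a chain
$\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_k\subseteq R$ by
\begin{equation}\label{eq:chain}
U_t=\begin{cases}
\pi_{[t]}\cup(\pi^*_{[t]}\cap R)&\text{if }t\le\ell,\\
R&\text{if }t>\ell.
\end{cases}
\end{equation}
We bound its value from above in terms of $\pi$ and from below in terms of $\pi^*$.

\begin{lemma}\label{lem:upper}
$\E\bigl[\sum_{j=1}^k\lambda_jf_j(U_j)\bigr]\le(1+p)\,\E[F(\pi)]$.
\end{lemma}
\emph{Proof:} Fix $t\in[k]$. Let $\delta_t=G_t(\pi_{[t]})-G_t(\pi_{[t-1]})\ge0$ be
the gain at position $t$, which is zero if $t>\ell$. Let $X_t$ be the indicator
that $\pi^*_t$ exists and lies in $R\setminus\pi_{[t]}$. Then
\begin{equation}\label{eq:step}
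G_t(U_t)-G_t(U_{t-1})
\;\le\sum_{i\in U_t\setminus U_{t-1}}G_t(i\mid\pi_{[t-1]})
\;\le\;(1+X_t)\,\delta_t.
\end{equation}
The first inequality is submodularity, as $\pi_{[t-1]}\subseteq U_{t-1}$. For the
second, note that every $i$ in the sum lies in $R\setminus\pi_{[t-1]}$, so it was a
candidate for position $t$. If $t\le\ell$, each term is at most $\delta_t$ by the
greedy rule, and $i$ can only be $\pi_t$ or, when $X_t=1$, $\pi^*_t$. If
$t=\ell+1$, no term is positive, by the stopping rule. If $t>\ell+1$, the sum is
empty.

Now condition on the run up to the moment when position $t$ is filled or the
algorithm stops, whichever comes first. This fixes $\pi_{[t]}$ and $\delta_t$. An
item outside $\pi_{[t]}$ has either failed its test or not been tested, so it lies
in $R$ with conditional probability $0$ or $p$. Hence
$\E[X_t\delta_t]\le p\,\E[\delta_t]$. Using \eqref{eq:telescope} for the sets
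$U_t$, then \eqref{eq:step}, and then \eqref{eq:telescope} for the sets $\pi_{[t]}$
together with $F(\emptyset)\ge0$, we get
\[
\E\Bigl[\sum_{j=1}^k\lambda_jf_j(U_j)\Bigr]
\le F(\emptyset)+(1+p)\sum_{t=1}^k\E[\delta_t]
\le(1+p)\,\E[F(\pi)].\qquad\Box
\]

The lower bound uses the following standard inequality twice.

\begin{lemma}[\citealp{feige,buchbinder}]\label{lem:sampling}
Let $h:2^W\to\mathbb{R}_{\ge0}$ be submodular and let $0\le a\le b\le1$. If a
random set $Y\subseteq W$ satisfies $a\le\Pr[i\in Y]\le b$ for all $i\in W$, then
$\E[h(Y)]\ge(1-b)\,h(\emptyset)+a\,h(W)$.
\end{lemma}
\emph{Proof:} The case $W=\emptyset$ is trivial. Otherwise identify $W$ with $[m]$
so that $y_i=\Pr[i\in Y]$ is non-increasing in $i$, and put $y_0=1$, $y_{m+1}=0$.
Adding the items of $Y$ in increasing order, submodularity gives
$h(Y)\ge h(\emptyset)+\sum_{i\in Y}h(i\mid[i-1])$. Therefore
\[
\E[h(Y)]\ge h(\emptyset)+\sum_{i=1}^my_i\,h(i\mid[i-1])
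=\sum_{i=0}^m(y_i-y_{i+1})\,h([i]).
\]
All terms of the last sum are non-negative. Keep those with $i=0$ and $i=m$. $\Box$

\begin{lemma}\label{lem:lower}
$\E[f_j(U_j)]\ge p(1-p)\,f_j(\pi^*_{[j]})$ for every $j\in[k]$.
\end{lemma}
\emph{Proof:} Let $O=\pi^*_{[j]}$ and $A=O\cap R$. In both cases of
\eqref{eq:chain} we have $A\subseteq U_j\subseteq R$, so
$U_j=A\cup(U_j\setminus O)$. Given $A$, each item of $V\setminus O$ still lies in
$R$ with probability $p$, and hence in $U_j$ with probability at most $p$.
Lemma~\ref{lem:sampling} with $W=V\setminus O$, $h=f_j(A\cup\cdot)$, $a=0$ and
$b=p$ gives $\E[f_j(U_j)\mid A]\ge(1-p)f_j(A)$. The same lemma with $W=O$, $h=f_j$
and $a=b=p$ gives $\E[f_j(A)]\ge p\,f_j(O)$. $\Box$

\medskip
Summing Lemma~\ref{lem:lower} with the weights $\lambda_j$ and comparing with
Lemma~\ref{lem:upper} proves the main theorem.

\begin{theorem}\label{thm:main}
For every $p\in[0,1]$, the output $\pi$ of \textsf{Sampling-Greedy} satisfies
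\[
\E[F(\pi)]\;\ge\;\frac{p(1-p)}{1+p}\,F(\pi^*)\;\ge\;\frac{p(1-p)}{1+2p}\,F(\pi^*).
\]
\end{theorem}

\begin{corollary}
For $p=\sqrt2-1$, we have $\E[F(\pi)]\ge(3-2\sqrt2)\,F(\pi^*)\ge0.171\,F(\pi^*)$.
\end{corollary}

\noindent\textbf{Remark 1:} If the $f_j$ are monotone, then $f_j(U_j)\ge f_j(A)$,
and the factor $1-p$ drops out of Lemma~\ref{lem:lower}. The ratio becomes
$p/(1+p)$, which at $p=1$ is the known ratio $1/2$ of greedy ranking.

\section{NSM with Fixed Length}\label{sec:fixed}
Theorem~\ref{thm:main} carries over to the second problem of \citet{tang}, in which
$k\le n$.
\begin{center}
\fbox{\ \textbf{P.2}\quad $\max_\pi F(\pi)$ subject to $|\pi|=k$.\ }
\end{center}
Let $\pi^o$ be an optimal solution, and write $\alpha=p(1-p)/(1+p)$.

\subsection{General functions}
Their algorithm runs \textsf{Sampling-Greedy} and appends to its output $\pi$ a
uniformly random set of $k-|\pi|$ unused items, in any order. Call the result
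$\pi'$. The deduction below is also theirs.

\begin{theorem}\label{thm:fixed}
$\E[F(\pi')]\ge(1-k/n)\,\alpha\,F(\pi^o)$.
\end{theorem}
\emph{Proof:} Given $\pi$, an unused item is appended with probability
$(k-|\pi|)/(n-|\pi|)\le k/n$. Lemma~\ref{lem:sampling} with $W=V\setminus\pi$,
$h=f_j(\pi_{[j]}\cup\cdot)$, $a=0$ and $b=k/n$ gives
$\E[f_j(\pi'_{[j]})\mid\pi]\ge(1-k/n)f_j(\pi_{[j]})$. Sum with the weights
$\lambda_j$, and use Theorem~\ref{thm:main} and $F(\pi^*)\ge F(\pi^o)$. $\Box$

\subsection{Homogeneous functions}
Suppose that $f_1=\dots=f_k=f$. Here \citet{tang} obtain a ratio independent of
$k/n$, namely $\frac14\cdot\frac{p(1-p)}{1+2p}$. Their idea is to rank items also
from the bottom of the list, using the non-negative submodular function
$g(S)=f(V\setminus S)$. This idea can be carried out without a case distinction.

For $h\in\{f,g\}$, form an ordering $\sigma^h$ of $V$ as follows. Repeatedly append
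the unused item of $R$ with the largest marginal value under $h$, breaking ties by
a fixed order, while that value is positive. Then append all other items of $V$ in
uniformly random order. Let $\sigma$ be the first $k$ items of $\sigma^f$, and let
$\tau$ be the first $k$ items of the reversal of $\sigma^g$.

\begin{theorem}
$\E[\max\{F(\sigma),F(\tau)\}]\ge\frac{\alpha}{2}\,F(\pi^o)$.
\end{theorem}
\emph{Proof:} The first $j$ items of $\sigma^h$ are distributed as the output
$\pi'$ on the instance with length $j$, weights $(0,\dots,0,1)$ and last function
$h$. By Theorem~\ref{thm:fixed}, $\E[h(\sigma^h_{[j]})]\ge(1-j/n)\,\alpha\,h(T)$
whenever $|T|=j$; this is also trivially true for $j=0$. Since
$f(\tau_{[j]})=g(\sigma^g_{[n-j]})$, the choices $T=\pi^o_{[j]}$ for $f$ and
$T=V\setminus\pi^o_{[j]}$ for $g$ give
\begin{equation}\label{eq:both}
\E[f(\sigma_{[j]})]\ge\Bigl(1-\frac jn\Bigr)\alpha\,f(\pi^o_{[j]}),
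\qquad
\E[f(\tau_{[j]})]\ge\frac jn\,\alpha\,f(\pi^o_{[j]}).
\end{equation}
Adding these and summing with the weights $\lambda_j$ yields
$\E[F(\sigma)+F(\tau)]\ge\alpha F(\pi^o)$. $\Box$

\medskip
\noindent\textbf{Remark 2:} For $j>n/2$, the set $\tau_{[j]}$ is distributed as the
$j$-th prefix produced by Algorithm~2 of \citet{tang}, when its backup items are
listed in random order. If these positions carry more than half of $F(\pi^o)$, the
second bound in \eqref{eq:both} gives that algorithm the ratio $\alpha/4$. This
recovers their Theorem~4.

\section{Appendix: Examples}

\subsection{The ratio is exact}
The instance below scales up the two-item example of \citet{asadpour} and adds one
item that destroys the value of all the others.

\begin{proposition}
For every $p\in(0,1]$, the factor $p(1-p)/(1+p)$ in Theorem~\ref{thm:main} cannot
be replaced by a larger one.
\end{proposition}
\emph{Proof:} Let $m\ge2$. The items are $a_1,\dots,a_m$, a set $B$ of
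$\lceil m/p\rceil$ further items, and an item $z$. Take $k=m+|B|$, unit weights,
$f_j=0$ for $m<j<k$, and
\begin{align*}
f_j(S)&=\ind[a_j\in S,\ z\notin S]\qquad(j\le m),\\
f_k(S)&=2\cdot\ind[z\in S]+\Bigl(1+\frac1m\Bigr)\sum_{b\in B}\ind[b\in S,\ z\notin S].
\end{align*}
These are non-negative combinations of directed cut functions and a modular
function, so they are submodular. The list $a_1,\dots,a_m$ followed by $B$ has
value at least $m(1+p)/p$.

If $z\in R$, the algorithm takes $z$ and stops, with value $2$. Otherwise it fills
the first $N=|B\cap R|$ positions with $B\cap R$. Its value is then at most
\[
(1+1/m)N+\max\{m-N,0\}\le(1+1/m)\max\{N,m\}.
\]
The variable $N$ is independent of the event $z\in R$, has mean in $[m,m+1]$, and
has variance at most $m+1$. Hence $\E[F(\pi)]\le(1-p)m+O(\sqrt m)$. Let
$m\to\infty$. $\Box$

\subsection{Two steps of the original proof}
For non-monotone functions, $G_t(i\mid S)$ can increase with $t$. This affects both
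lemmas in the appendix of \citet{tang}. In the two examples below,
$V=\{a,b,c\}$, $k=3$, all weights are $1$, and
$f_2(S)=3\cdot\ind[b\in S,\ c\notin S]$.

\emph{Rejected items.} The proof of their first appendix lemma uses
$G_t(\pi^*_q\mid\pi_{[t-1]})\ge G_q(\pi^*_q\mid\pi_{[t-1]})$ for an item $\pi^*_q$
that is tested at a position $t\le q$. Let $f_1(S)=2\cdot\ind[b\in S]$ and
$f_3(S)=4\cdot\ind[c\in S]$, so that $\pi^*=(b,a,c)$. After accepting $b$ at
position $1$, the algorithm tests $c$ at position $2$, and
$G_2(c\mid\{b\})=1<4=G_3(c\mid\{b\})$. The chain~\eqref{eq:chain} avoids this step
because it contains no rejected item.

\emph{Early stopping.} The proof of their second appendix lemma uses that, once the
algorithm has stopped, an untested optimal item has no positive gain at its own,
later, position. Let $f_1(S)=2\cdot\ind[a\in S]$, $f_3(S)=2\cdot\ind[c\in S]$ and
$p=1$, so that $\pi^*=(a,b,c)$. The algorithm stops at $\pi=(b)$ with value $3$,
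although $G_3(c\mid\{b\})=2$. Merging $\pi$ with the untested optimal items $a$ and
$c$ gives the value $f_1(\{a,b\})+f_2(\{a,b\})+f_3(V)=7$, whereas that lemma bounds
it by $2F(\pi)=6$. The chain~\eqref{eq:chain} avoids this step by adding the rest
of $R$ at position $\ell+1$, where the stopping rule applies.

\end{document}
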